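# A short convergence proof for linearly constrained annealing diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract** Parpas, Rustem and Pistikopoulos minimize a twice continuously differentiable function under linear constraints by following a projected stochastic differential equation (SDE) with a logarithmic barrier. We give a short, self-contained proof of their convergence theorem. The barrier parameter is fixed, and the temperature is $c/\log(2+t)$ with $c$ sufficiently large. The feasible set has a strictly positive point, and either it is bounded or the penalized objective satisfies growth conditions along it. We show that the law of any solution approaches the Gibbs law in total variation, so that the two have the same weak limits. The main observation is that, under cooling, the mass by which the law falls short of the unnormalized Gibbs density cannot increase. Neither the Fokker–Planck equation nor a functional inequality is needed.

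**Keywords** Simulated annealing · Projected diffusion · Logarithmic barrier · Brownian bridge · Time reversal

## 1 Introduction

Annealing methods search for a global minimum by perturbing a descent method with noise that slowly dies out. We are concerned with the problem

$$\min f(x)\quad\text{subject to}\quad Ax=b,\quad x\ge 0, \tag{1.1}$$

where $f\in C^2(\mathbb R^n)$. Let $\mathcal F=\{x: Ax=b\}$, let $\mathcal F_+$ be the feasible set, and suppose that $D=\{x\in\mathcal F: x>0\}$ is nonempty. Let $P$ be the orthogonal projection onto $\ker A$. For a fixed $\mu>0$, the penalized objective is

$$w(x)=f(x)-\mu\sum_{i=1}^n\ln x_i .$$

Parpas, Rustem and Pistikopoulos [14] proposed to follow the diffusion

$$dX(t)=P\big[-\nabla f(X(t))+\mu X(t)^{-1}\big]\,dt+\sqrt{2T(t)}\,P\,dB(t), \tag{1.2}$$

where $x^{-1}=(1/x_1,\dots,1/x_n)$, $B$ is a standard Brownian motion, and

$$T(t)=\frac{c}{\log(2+t)}. \tag{1.3}$$

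Let $\Theta_t$ be the Gibbs law on $D$, with density proportional to $e^{-w/T(t)}$. Their main theorem [14, Propositions 4.2 and 4.4] states that, for large $c$ and a strictly feasible starting point, if $\Theta_t$ converges weakly to $\Pi$, then so does the law of $X(t)$.

A proof has to show that the process forgets its starting point, and that it keeps up with the moving Gibbs law. The first proof in [14] refers to Geman and Hwang [7], who treat these tasks separately for a reflected diffusion. They use a Girsanov lower bound on the transition density for the former, and the forward equation for the latter. The second proof in [14] follows Gidas [8] and uses the Fokker–Planck equation with a Poincaré inequality.

Other routes are known for unconstrained problems. One compares the process with a diffusion at a frozen temperature, whose mixing must then be estimated [1, 2, 16]. Another uses spectral gap, logarithmic Sobolev or weak Poincaré inequalities [9, 13, 15, 18], or reduces to such a result by localization [6]. Convergence in total variation is obtained in [1, 18]. The functional inequalities can also identify the optimal threshold for $c$, which is claimed neither in [14] nor here.

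The contribution of this paper is to settle both tasks with one monotone quantity. We write the transition density as an average over Brownian bridges. Reversing the bridge changes the sign of a single term, which shows that the process carries $e^{-w/T(s)}$ to a function no smaller than $e^{-w/T(t)}$. Hence the mass by which the law of $X(t)$ falls short of a fixed multiple of $e^{-w/T(t)}$ cannot increase. The same formula shows that almost all of this deficit disappears between times $s$ and $2s$. We need no regularity of densities, no invariance or mixing theorem at a fixed temperature, and no uniform moment bound.

The ingredients have earlier sources. The bridge formula is classical [4], and the lower bound we draw from it is a local version of that in [7, 14]. The comparison of cooling with heating is a form of Crooks' relation [3]; see [17] for diffusions. Fournier and Tardif [6] use the unnormalized Gibbs weight in an entropy estimate. The overlap argument goes back to Doeblin, and Proposition 2.2 is a Lyapunov argument in the manner of Khasminskii [11]. Apart from [7], the closest work is that of Douc, Moulines and Rosenthal [5]. They apply drift and minorization to discrete-time annealing, where each step preserves a Gibbs law exactly. What we add is the use of the one-sided inequality in place of that invariance.

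Section 2 states the assumptions and proves feasibility at low temperature. Section 3 records the elementary facts we need about $\Theta_t$. Section 4 proves the theorem. From stochastic calculus we use only Itô's formula, Girsanov's theorem for bounded drifts, the basic theory of SDEs with locally Lipschitz coefficients, and elementary properties of the Brownian bridge.

## 2 Projected SDE

We regard $\mathcal F$ as a Euclidean space of dimension $d=\dim\ker A$, and leave aside the trivial case $d=0$. All spatial integrals and densities refer to Lebesgue measure on $\mathcal F$, and integrals run over $D$ unless indicated. In this space $D$ is open and convex, $PB$ is a standard Brownian motion, and $w$ has gradient $P\nabla w$ and Laplacian $\Delta w:=\operatorname{tr}(P\nabla^2w)$. The drift of (1.2) is $-P\nabla w$.

We assume throughout that, as $\|x\|\to\infty$ within $D$:

- **G1.** $w(x)\to\infty$.
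- **G2.** $\liminf\|P\nabla w(x)\|>0$.
- **G3.** $\limsup\big(\Delta w(x)-\|P\nabla w(x)\|^2\big)<\infty$.

Both proofs in [14] treat $\mathcal F_+$ as compact. In that case G1–G3 are vacuous, and every $f\in C^2$ is allowed. For unbounded sets, G1 and G3 follow from assumptions A2 and A4 of [14]. Their assumption A3 asks that $\|\nabla w\|\to\infty$, which implies G2 when the gradient is taken along $\mathcal F$. The Appendix shows that it has to be read in this way, since the theorem fails on unbounded sets if the unprojected gradient is used.

By a *solution* of (1.2) we mean a continuous adapted process in $\mathcal F_+$ that satisfies the integrated equation, with

$$\int_0^t\|X(r)^{-1}\|\,dr<\infty\quad\text{a.s. for every }t\qquad(1/0=\infty). \tag{2.1}$$

This includes every strictly positive solution. As in [14], where the transition law is postulated in assumption A1, the solution started at time zero is taken as given. We do not assume that it avoids the boundary at high temperature. Indeed, for $n=1$, $P=1$, $f=0$ and constant $T>\mu$, it is a multiple of a Bessel process of dimension $1+\mu/T<2$, which reaches zero. See [12] for equations of this kind. At low temperature we prove existence, uniqueness and strict feasibility below.

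By G1 and the barrier term, the sets $\{x\in D:w(x)\le k\}$ are compact. After adding a constant to $f$, we may therefore assume that

$$\min_D w=0 .$$

**Lemma 2.1** *There are $\eta\in(0,\tfrac12]$ and a compact convex set $K$, with $\{w\le1\}\subset K\subset D$, such that*

$$\|P\nabla w\|^2\ge\eta\,\big(1+(\Delta w)^+\big)\quad\text{on }D\setminus K. \tag{2.2}$$

*Proof* By G2 and G3, the inequality holds for $\|x\|>R$ if $R$ is large and $\eta$ is small. Fix $z\in D$. For $x\in D$ we have $x-z\in\ker A$, so

$$\langle x-z,P\nabla w(x)\rangle=\langle x-z,\nabla f(x)\rangle-n\mu+\mu\sum_i\frac{z_i}{x_i}.$$

Hence there are $\kappa,C>0$ such that, for $\|x\|\le R$,

$$\|P\nabla w(x)\|\ge\kappa\|x^{-1}\|-C,\qquad \Delta w(x)\le\mu\|x^{-1}\|^2+C.$$

The second bound uses $P_{ii}\le1$. After decreasing $\eta$, the inequality in (2.2) thus also holds when $\|x\|\le R$ and $\|x^{-1}\|>R'$, for $R'$ large. Take $K=\{x\in D:\|x\|\le R,\ \|x^{-1}\|\le R'\}$, with $R$ and then $R'$ large enough that $K$ contains $\{w\le 1\}$. □

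Note that $\eta$ and $K$ do not depend on the schedule, and that $K$ has positive volume $|K|$.

**Proposition 2.2** *Let $T:[s,t]\to(0,\eta]$ be any continuous schedule, and let $x\in D$. Then (1.2) has a unique solution on $[s,t]$ with $X(s)=x$. It stays in $D$ and, with $a=\max_K|\Delta w|$,*

$$\eta\int_s^t\Pr\{X(r)\notin K\}\,dr\le w(x)+a\int_s^tT(r)\,dr. \tag{2.3}$$

*Proof* The drift is locally Lipschitz on $D$. So there is a unique solution up to the time $\tau_k$ at which $w(X)$ reaches $k$, for every $k>w(x)$. By Itô's formula, $w(X)$ has drift $T\Delta w-\|P\nabla w\|^2$. This is at most $aT$ on $K$, and at most $-\eta$ off $K$ by (2.2). Therefore

$$E\,w(X(t\wedge\tau_k))+\eta\,E\int_s^{t\wedge\tau_k}\mathbf 1_{\{X(r)\notin K\}}\,dr\le w(x)+a\int_s^tT(r)\,dr.$$

The first term is at least $k\Pr\{\tau_k\le t\}$, so $\Pr\{\tau_k\le t\}\to0$ as $k\to\infty$. Thus the solution exists in $D$ on all of $[s,t]$, and (2.3) follows by monotone convergence. □

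## 3 Laplace's method on the feasible set

Write $\beta=1/T$. For the schedule (1.3), the Gibbs law $\Theta_t$ has density

$$\theta_t=\frac{e^{-\beta(t)w}}{Z(t)},\qquad Z(t)=\int e^{-\beta(t)w}\,dx.$$

**Proposition 3.1** *The constant $Z(t)$ is finite. As $t\to\infty$, we have $\Theta_t\{w>\epsilon\}\to0$ for every $\epsilon>0$, and $Z(2t)/Z(t)\to1$.*

*Proof* Follow the flow $\dot y=-P\nabla w(y)$ from $x\in D$. It remains in a compact sublevel set. Outside $K$, by (2.2), $w(y)$ decreases at the rate $\|\dot y\|^2\ge\max(\eta,\sqrt\eta\,\|\dot y\|)$. Since $w\ge0$, the flow reaches $K$ along a path of length at most $w(x)/\sqrt\eta$. So $w\ge\sqrt\eta\,\operatorname{dist}(\cdot,K)$, and $Z(t)<\infty$.

For $\beta(t)\ge1$,

$$\Theta_t\{w>\epsilon\}\le\frac{e^{-(\beta(t)-1)\epsilon}\int e^{-w}\,dx}{e^{-\beta(t)\epsilon/2}\,|\{w<\epsilon/2\}|}\longrightarrow0 .$$

Finally, $0\le\beta(2t)-\beta(t)\le(\log2)/c$. Hence $1\ge Z(2t)/Z(t)\ge\int2^{-w/c}\,d\Theta_t$, and the last integral tends to one by what was just shown. □

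## 4 Convergence of the method

We begin with a formula for the transition density. Let $T:[s,t]\to(0,\eta]$ be any $C^1$ schedule, not necessarily decreasing, and put

$$\sigma^2=\int_s^t2T,\qquad \lambda(r)=\frac1{\sigma^2}\int_s^r2T,\qquad \varphi(z)=(2\pi\sigma^2)^{-d/2}e^{-\|z\|^2/2\sigma^2}.$$

Let $\xi$ be a standard Brownian bridge in $\ker A$, indexed by $[0,1]$. For $x,y\in D$, define a random path from $x$ to $y$ by

$$\gamma(r)=(1-\lambda(r))\,x+\lambda(r)\,y+\sigma\,\xi(\lambda(r)),\qquad s\le r\le t.$$

**Lemma 4.1** *For such a schedule, if $X(s)=x\in D$, then $X(t)$ has the density*

$$
\begin{aligned}
p(s,x,t,y)={}&\varphi(y-x)\,e^{[\beta(s)w(x)-\beta(t)w(y)]/2}\\
&\times E\Big[\mathbf 1_{\{\gamma\subset D\}}\exp\int_s^t\Big(\tfrac12\Delta w-\tfrac14\beta(r)\|P\nabla w\|^2+\tfrac12\beta'(r)\,w\Big)(\gamma(r))\,dr\Big].
\end{aligned}\tag{4.1}
$$

*Proof* Let $Y(r)=x+\int_s^r\sqrt{2T}\,P\,dB$. Consider the paths that stay in $\{w<k\}$. On this set the drift agrees with a bounded Lipschitz field, so Girsanov's theorem applies. On these paths, the law of $X$ has density

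$$\exp\Big\{-\tfrac12\int_s^t\beta\,\langle P\nabla w(Y),dY\rangle-\tfrac14\int_s^t\beta\,\|P\nabla w(Y)\|^2\,dr\Big\}$$

with respect to the law of $Y$. Itô's formula,

$$d\big(\beta\,w(Y)\big)=\beta\,\langle P\nabla w(Y),dY\rangle+\big(\Delta w+\beta'w\big)(Y)\,dr,$$

eliminates the stochastic integral. Now let $k\to\infty$. No mass of $X$ is lost, by Proposition 2.2. Finally, $Y(t)$ has density $\varphi(\cdot-x)$, and given $Y(t)=y$ the path $Y$ has the law of $\gamma$. □

We use (4.1) only through the following two inequalities.

**Lemma 4.2** *There is $c_0>0$, independent of $c$, such that the following hold for the schedule (1.3) whenever $T(s)\le\eta$:*

$$\int e^{-\beta(s)w(x)}\,p(s,x,t,y)\,dx\ \ge\ e^{-\beta(t)w(y)}\qquad(t>s,\ y\in D), \tag{4.2}$$

$$p(s,x,s+1,y)\ \ge\ (3+s)^{-c_0/c}\qquad(x,y\in K). \tag{4.3}$$

*Proof* Let $\tilde p$ be the density (4.1) for the heating schedule $\tilde T(r)=T(s+t-r)$. This schedule has the same $\sigma$, and $\tilde\lambda(r)=1-\lambda(s+t-r)$. Since $\xi(1-\cdot)$ has the law of $\xi$, its bridge from $y$ to $x$ has the law of $\gamma$ run backwards. Consequently

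$$e^{-\beta(s)w(x)}\,p(s,x,t,y)\qquad\text{and}\qquad e^{-\beta(t)w(y)}\,\tilde p(s,y,t,x)$$

are given by the same expression, except that the term $+\tfrac12\beta'w$ in the first becomes $-\tfrac12\beta'w$ in the second. As $\beta'w\ge0$, the first is at least the second. Integrating over $x$ and using $\int\tilde p(s,y,t,x)\,dx=1$ gives (4.2).

For (4.3), take $t=s+1$ and write $\bar\beta=\beta(s+1)\ge2$. Then $2/\bar\beta\le\sigma^2\le1$, so

$$\varphi(y-x)\ge(2\pi)^{-d/2}\exp\{-\bar\beta\,(\operatorname{diam}K)^2/4\}.$$

Choose $\epsilon>0$ so that the closed $\epsilon$-neighborhood $K'$ of $K$ in $\mathcal F$ lies in $D$. The event $\{\max\|\xi\|\le\epsilon\}$ has a fixed positive probability, and on it $\gamma\subset K'$ because $K$ is convex. Restrict the expectation in (4.1) to this event and drop the nonnegative term $\beta'w$. Since $w$, $P\nabla w$ and $\Delta w$ are bounded on $K'$, each factor of (4.1) is at least $e^{-C\bar\beta}$, with $C$ independent of $s$, $x$, $y$ and $c$. Thus $p\ge e^{-c_0\bar\beta}=(3+s)^{-c_0/c}$ with $c_0=3C$. □

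We can now prove the main result.

**Theorem 4.3** *Let $f\in C^2(\mathbb R^n)$, $\mu>0$ and $D\neq\emptyset$. Suppose that $\mathcal F_+$ is bounded or, more generally, that G1–G3 hold. Let $c>c_0$, with $c_0$ as in Lemma 4.2. Then every solution of (1.2)–(1.3) satisfies*

$$\sup_{S\ \mathrm{Borel}}\big|\Pr\{X(t)\in S\}-\Theta_t(S)\big|\longrightarrow0\qquad(t\to\infty). \tag{4.4}$$

*In particular, $w(X(t))\to\min_Dw$ in probability. If $\Theta_t$ converges weakly to $\Pi$, then so does the law of $X(t)$, and $\Pi$ is carried by the global minimizers of $w$ on $D$.*

*Proof* By (2.1) and Fubini's theorem, there is a deterministic $t_0$ with $T(t_0)\le\eta$ and $X(t_0)\in D$ almost surely. From then on, by Proposition 2.2 and Lemma 4.1, $X$ is a Markov process in $D$ with transition density $p$. By conditioning and dominated convergence, it suffices to treat a fixed value $X(t_0)=x\in D$. Let $\rho_r$ be the density of $X(r)$.

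Fix $s>t_0$. For $r\ge s$, define

$$g_r=\frac{e^{-\beta(r)w}}{Z(s)},\qquad m(r)=\int(g_r-\rho_r)^+ .$$

The normalization is frozen at time $s$, so $g_r\le\theta_s$ and $0\le m\le1$.

Let $r'>r$, and write $Qh=\int h(z)\,p(r,z,r',\cdot)\,dz$. The operator $Q$ preserves positivity and mass. We have $\rho_{r'}=Q\rho_r$ almost everywhere, and $g_{r'}\le Qg_r$ by (4.2). With $u=(g_r-\rho_r)^+$ and $v=(\rho_r-g_r)^+$, it follows that $g_{r'}-\rho_{r'}\le Qu-Qv$. Hence

$$m(r')\le\int(Qu-Qv)^+=m(r)-\int\min(Qu,Qv). \tag{4.5}$$

So the deficit $m$ is nonincreasing.

Now let $s\le r\le2s$ and $r'=r+1$. Since $\int g_r\le1$, we have $\int v\ge\int u=m(r)\ge m(2s)$. Also $u\le\theta_s$ and $v\le\rho_r$. Thus both $\int_Ku$ and $\int_Kv$ are at least $m(2s)-\Theta_s(D\setminus K)-\Pr\{X(r)\notin K\}$. By (4.3) and (4.5),

$$m(r)-m(r+1)\ge|K|\,(3+2s)^{-c_0/c}\Big(m(2s)-\Theta_s(D\setminus K)-\Pr\{X(r)\notin K\}\Big).$$

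Integrate over $r\in[s,2s]$. The left side gives $\int_s^{s+1}m-\int_{2s}^{2s+1}m\le1$, and therefore

$$m(2s)\le\frac{(3+2s)^{c_0/c}}{|K|\,s}+\Theta_s(D\setminus K)+\frac1s\int_s^{2s}\Pr\{X(r)\notin K\}\,dr. \tag{4.6}$$

All three terms tend to zero as $s\to\infty$. For the first this holds because $c>c_0$, and for the second by Proposition 3.1. By (2.3), the third is at most $\big(w(x)+a\int_{t_0}^{2s}T\big)/(\eta s)$, which tends to zero because $T$ does.

Finally $g_{2s}\le\theta_{2s}$, so the left side of (4.4) at time $2s$ equals

$$\int(\theta_{2s}-\rho_{2s})^+\le m(2s)+\int(\theta_{2s}-g_{2s})=m(2s)+1-\frac{Z(2s)}{Z(s)}.$$

This tends to zero by (4.6) and Proposition 3.1, which proves (4.4). The remaining assertions follow from (4.4), since each compact set $\{w\le\epsilon\}$ has $\Theta_t$-mass tending to one. □

The proof does not use the density assumption A1 of [14], the Novikov condition of their Lemma 4.1, or the positive definiteness of $P$ assumed in their Proposition 4.4. The identification of $\Pi$ is a question about $\Theta_t$ alone, for which see [10].

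We close the section by returning from the penalized objective to problem (1.1).

**Corollary 4.4** *Let $\mathcal F_+$ be bounded, and let $\epsilon>0$. For every sufficiently small fixed $\mu>0$ and every $c>c_0(\mu)$, each solution of (1.2)–(1.3) satisfies*

$$\Pr\Big\{f(X(t))\le\min_{\mathcal F_+}f+\epsilon\Big\}\longrightarrow1 .$$

*Proof* Since $D$ is dense in $\mathcal F_+$, there is $z\in D$ with $f(z)\le\min_{\mathcal F_+}f+\epsilon/3$. By Theorem 4.3, with probability tending to one we have $w(X(t))\le w(z)+\epsilon/3$, and then

$$f(X(t))\le f(z)+\frac\epsilon3+\mu\,\sup_{x\in D}\sum_i\ln\frac{x_i}{z_i}.$$

The supremum is finite, so the last term is at most $\epsilon/3$ for small $\mu$. □

## 5 Conclusions

For a fixed barrier parameter and sufficiently slow logarithmic cooling, the convergence theorem of [14] follows from two inequalities read off one bridge formula. The first makes the deficit monotone, and the second drives it to zero. The barrier and the growth conditions enter only through the compactness of sublevel sets and Lemma 2.1. Bounded feasible sets, and unbounded ones satisfying G1–G3, are therefore covered by the same argument. The constant $c_0$ is not claimed to be optimal.

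## Appendix

This appendix is not used in the proof. It shows why, on an unbounded feasible set, assumption A3 of [14] must refer to the projected gradient.

Take $n=2$, the constraint $x_2=1$, $\mu=1$, and

$$f(x)=x_1^2+x_2^2+h(x_1)\tanh x_2,\qquad h(u)=(1+u^2)(2+\sin\psi),\quad\psi=10\ln(1+u^2).$$

Then $h'(u)=2u(2+\sin\psi+10\cos\psi)$. So $|h'(u)|\le26|u|$, and $h''$ is bounded.

Assumptions A2–A4 hold as printed, that is, as $\|x\|\to\infty$ in the positive quadrant:

- For A2, $w\ge\sum_i(x_i^2-\ln x_i)\to\infty$.
- For A3, choose $\epsilon>0$ with $26\tanh\epsilon\le1$. Where $x_2\le\epsilon$ we have $\partial_1w\ge x_1-1/x_1$. Where $x_2\ge\epsilon$ we have $\partial_2w\ge2x_2+x_1^2/\cosh^2x_2-1/\epsilon$. Hence $\|\nabla w\|\to\infty$.
- For A4, $\partial_1^2w-(\partial_1w)^2\le\partial_1^2f+2\,\partial_1f/x_1$, which is bounded above.

On the feasible half-line $w$ is analytic and grows quadratically. It has finitely many global minimizers, each of finite order, so by Laplace's method $\Theta_t$ converges to a law $\Pi$ carried by them. However, wherever $\cos\psi\le-\frac12$, the drift of $X_1$ satisfies

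$$-\partial_1w(u,1)\ge2u\,(2\tanh1-1)+1/u\ge u+1/u\ge1 .$$

This happens on intervals $[\alpha,\alpha+\ell]$ with both $\alpha$ and $\ell$ arbitrarily large.

Fix any $c>0$. Let $N(t)=\int_0^t\sqrt{2T}\,dB_1$, and take $L>64c$. By the Gaussian maximal inequality, the probability that $N$ oscillates by more than $L/2$ on $[jL,(j+1)L]$ is at most $2(2+jL)^{-L/(64c)}$. This is summable in $j$, so by the Borel–Cantelli lemma

$$M=\sup_{0\le r\le r'}\big[N(r)-N(r')-(r'-r)\big]<\infty\quad\text{a.s.}$$

Choose one of the above intervals to the right of all global minimizers, with $\Pr\{M<\ell\}\ge\frac12$, and start a solution at $X_1(0)=\alpha+\ell$. Suppose that $X_1$ first reaches $\alpha$ at time $r'$, and let $r$ be its last earlier visit to $\alpha+\ell$. Then

$$-\ell\ge(r'-r)+N(r')-N(r),$$

so $M\ge\ell$. With probability at least $\frac12$, therefore, $X_1$ stays above $\alpha$ forever, and the law of $X(t)$ does not converge to $\Pi$. □
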